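# The Low-Noise Cost of a Continuous Internal State in the Witsenhausen Counterexample: Semi-Log-Concave Densities and Their Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Treust and Oechtering proposed that time-sharing between linear policies is optimal for the vector-valued Witsenhausen counterexample with causal decoder whenever the internal state has a density. A density alone is not enough, and their formula has been established only for jointly Gaussian variables. We determine how far it extends, uniformly in the block length $n$. If the density is log-concave, no design improves on the formula by more than a factor 6, at any noise variance $N$. If the Hessian of the log-density is at most $\kappa\mathbb I$, the formula is correct to first order as $N\to0$ when $\kappa\sqrt N\to0$, whereas the optimal cost is $o(N)$ when $\kappa\sqrt N\to\infty$. We then allow mixtures of $e^{nR}$ such densities, with $\kappa$ and the power $P$ fixed, and compute the low-noise limit of the optimal cost divided by $N$. For a causal decoder, if $\kappa\ge1/P$ or $R$ is small, the limit is given by a rate-distortion problem with erasures. For a non-causal decoder it is given by a binary relative entropy, and it is strictly smaller at intermediate rates.

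## I. Introduction

In a decentralized control system, an action both moves the state and informs the agents who observe it. Witsenhausen [1] showed that this double role can make linear policies suboptimal even with Gaussian variables and quadratic costs. His nonlinear policy makes the internal state discrete, so it is natural to ask whether discreteness is the source of the gain.

The unrestricted problem has been studied in several ways. Wu and Verdú [2] derived regularity properties of the optimal scalar policy by optimal transport. Lu and Li [3] recently found the parameters for which that policy is linear. Grover and Sahai [4] introduced a vector version in which block codes can be used.

Le Treust and Oechtering [5] considered the vector version with a causal decoder. They stated that, among continuous random variables, the optimal estimation cost is the convex envelope of the linear cost. The journal version [6] states this formula for jointly Gaussian variables only, and [7] obtains the same formula with a causal encoder and a non-causal decoder, again in the Gaussian class. To our knowledge, it has not been extended to any non-Gaussian class.

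In this work we measure continuity by a one-sided bound on the curvature of the log-density. We find the order of curvature at which the formula of [5] stops holding at low noise. We also find how the low-noise cost decreases when a discrete component of rate $R$ is added. The formula of [5] is the endpoint $R=0$ of this trade-off. At the other end, the cost is negligible compared with the noise variance, as it is for Witsenhausen's policy.

Our lower bounds apply directly to the $n$-dimensional law of the internal state. For a single density, we couple the channel noise with a second copy of that state. For mixtures, we use Klartag and Lehec's solution of Bourgain's slicing problem [8] to find a subspace that accounts for almost all of the decoder's gain. A triangular factorization then turns any causal decoder into a source code with erasures.

## II. System Model

The state $X_0^n\sim\mathcal N(0,Q\mathbb I)$ and the noise $Z_1^n\sim\mathcal N(0,N\mathbb I)$ are independent. A possibly stochastic encoder observes $X_0^n$ and chooses $U_1^n$. The internal state and the channel output are
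$$X_1^n=X_0^n+U_1^n,\qquad Y_1^n=X_1^n+Z_1^n .$$
A causal decoder computes $U_{2,t}$ from $Y_1^t$, and a non-causal decoder computes it from $Y_1^n$. The power and estimation costs are
$$\gamma_{\mathsf p}=\tfrac1n\mathbb E|U_1^n|^2,\qquad \gamma_{\mathsf s}=\tfrac1n\mathbb E|X_1^n-U_2^n|^2 .$$
Logarithms are natural. Throughout, $0<P<Q$ and $p=P/Q$.

The best linear policy has cost
$$S_\ell(P)=\frac{N(\sqrt Q-\sqrt P)^2}{(\sqrt Q-\sqrt P)^2+N}.$$
The formula of [5] is the lower convex envelope $S_{\mathsf c}$ of $S_\ell$ on $[0,Q]$. When $Q>4N$, it equals $N(Q-N-P)/Q$ between the two roots of $(P+N)^2=PQ$. Convexity gives
$$S_{\mathsf c}(P)\le \min\{N(1-p),\ (\sqrt Q-\sqrt P)^2\}.\tag{1}$$

**Definition 1.** For $\kappa\ge0$, a density $f$ on $\mathbb R^n$ is *$\kappa$-log-concave* if $f(x)e^{-\kappa|x|^2/2}$ is log-concave. A design has *type $(R,\kappa)$* if there is a random variable $J$ with $I(J;X_1^n)\le nR$ such that, given $J$, the vector $X_1^n$ almost surely has a $\kappa$-log-concave density.

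Type $(0,\kappa)$ means that $X_1^n$ itself has such a density. Type $(R,\kappa)$ includes every mixture of at most $e^{nR}$ such densities. These densities may have many modes when $\kappa>0$, and they may be arbitrarily concentrated.

**Definition 2.** Let $S(P,R,\kappa)$ be the infimum of $\gamma_{\mathsf s}$ over all $n$ and all designs of type $(R,\kappa)$ with a causal decoder and $\gamma_{\mathsf p}\le P$. Define $S_{\mathsf{nc}}(P,R,\kappa)$ in the same way for non-causal decoders.

**Theorem 1.** *For all $N>0$ and $\kappa\ge0$,*
$$N\Big(1-p-2\sqrt{N/Q}-18\kappa\sqrt{NQ}\Big)\le S_{\mathsf{nc}}(P,0,\kappa)\le S(P,0,\kappa)\le S_{\mathsf c}(P),\tag{2}$$
$$S_{\mathsf{nc}}(P,0,0)\ge S_{\mathsf c}(P)/6 .\tag{3}$$
*If $P,Q$ are fixed, $N\to0$ and $\kappa=\kappa(N)$, then*
$$\frac{S(P,0,\kappa)}{N}\longrightarrow\begin{cases}1-p&\text{if }\kappa\sqrt N\to0,\\ 0&\text{if }\kappa\sqrt N\to\infty.\end{cases}\tag{4}$$

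Positive rates require two further functions.

**Definition 3.** A *test channel* is a pair $(G,W)$ with $G\sim\mathcal N(0,1)$ and $W\in\mathbb R\cup\{*\}$, where $*$ is an erasure. Its *coverage* is $\Pr(W\ne*)$ and its *distortion* is $\mathbb E[(G-W)^2;\,W\ne*]$. Let
$$\Theta(p,R)=\max\{\text{coverage}:\ \text{distortion}\le p,\ I(G;W)\le R\},$$
$$\Theta_{\mathsf{nc}}(p,R)=\max\{\theta\in[p,1]:\ d(\theta\|p)\le2R\},$$
where $d(\theta\|p)=\theta\ln\frac\theta p+(1-\theta)\ln\frac{1-\theta}{1-p}$.

**Theorem 2.** *Fix $P,Q$, $R\ge0$ and $\kappa\ge0$. Then*
$$\liminf_{N\to0}\frac{S(P,R,\kappa)}N\ge1-\Theta(p,R).$$
*The limit exists and equals $1-\Theta(p,R)$ if $\kappa\ge1/P$. The same holds for every $\kappa\ge0$ if $R\le R_1(p)$, where $R_1(p)>0$ depends only on $p$.*

**Theorem 3.** *For all fixed $P,Q$, $R\ge0$ and $\kappa\ge0$,*
$$\lim_{N\to0}\frac{S_{\mathsf{nc}}(P,R,\kappa)}N=1-\Theta_{\mathsf{nc}}(p,R).$$

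**Lemma 1.** *The maximum defining $\Theta$ is attained. Both $\Theta$ and $\Theta_{\mathsf{nc}}$ are continuous on $(0,1)\times[0,\infty)$. Both equal $p$ at $R=0$ and $1$ for $R\ge\frac12\ln\frac1p$. At intermediate rates, $p<\Theta<\Theta_{\mathsf{nc}}<1$. As $R\to0$, both equal $p+(2+o(1))\sqrt{p(1-p)R}$.*

The proofs are given in Sec. V.

## III. Witsenhausen's two-point strategy

Take $X_1=a\operatorname{sign}(X_0)+\xi$, where $a=\sqrt{2Q/\pi}$ and $\xi$ is an independent centered Gaussian variable. Use the decoder $U_2=a\tanh(aY_1/N)$. All these variables have densities. As the variance of $\xi$ vanishes, the power tends to $Q(1-2/\pi)$, and the estimation cost tends to a quantity that is exponentially small in $1/N$. At this power, $S_{\mathsf c}\sim2N/\pi$.

The existence of a density therefore cannot imply the formula of [5]. The converse there replaces the conditional entropy of an arbitrary law by that of a Gaussian law, which is only an upper bound on it.

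The smoothed strategy has type $(\ln2,0)$. By Theorem 2, cost $o(N)$ at power $Q(1-2/\pi)$ and bounded curvature requires $R\ge\frac12\ln\frac{\pi}{\pi-2}\approx0.506$ nats per symbol. This rate is sufficient when $\kappa\ge1/P$.

### Discussion

Consider a fixed scalar law with a discrete part and an absolutely continuous part. Wu and Verdú [9] showed that its MMSE divided by $N$ tends to the weight of the continuous part. Theorem 2 has this form, with continuous weight $1-\Theta$. Its converse must hold for laws that vary with $N$ and have arbitrarily large dimension, which is why convex geometry enters.

The results also cover unimodal states.

**Corollary 1.** *For each $N$, take designs of lengths $n\to\infty$ with $\gamma_{\mathsf p}\le P$ and arbitrary decoders. Suppose that $X_1^n$ has a density $f_n$ with convex superlevel sets, and that $\mathbb E|\ln f_n(X_1^n)|\le e^{o(n)}$. Then $\liminf_{N\to0}\liminf_n\gamma_{\mathsf s}/N\ge1-p$.*

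*Proof.* Let $J=\ln f_n(X_1^n)-E$, where $E$ is an independent standard exponential variable. Given $J$, the state is uniform on the convex set $\{f_n>e^J\}$. We have $h(J|X_1^n)=1$ and $h(J)\le\ln(2e\,\mathbb E|J|)$, so $I(J;X_1^n)=o(n)$. Apply Theorem 3 and let $R\downarrow0$. ∎

## IV. Conclusion

The link between continuity and linear control proposed in [5] holds to first order at low noise for curvature $o(N^{-1/2})$, and this order cannot be enlarged. At bounded curvature, any first-order improvement requires a mixture with exponentially many components. Theorems 2 and 3 give the required exponent. For a causal decoder with $\kappa<1/P$ and $R>R_1(p)$, we obtain only a lower bound. We do not claim that the constants in (2) and (3) are best possible.

## V. Proofs

We rescale so that $Q=1$. This replaces $P,N,\kappa$ by $p,N/Q,\kappa Q$. Write $G=X_0^n$, $X=X_1^n$ and $Y=X+\sqrt NZ$, with $Z$ standard Gaussian. Subscripts on these vectors denote time. We write $\|\cdot\|^2=\mathbb E|\cdot|^2$ and $\Pi^\perp=\mathbb I-\Pi$. The power constraint gives $\|X\|^2\le4n$.

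We use three known facts.

**(F1)** Let $X$ be $\kappa$-log-concave and $A_u=\operatorname{Cov}(X\mid X+u^{-1/2}Z)$. For $u>\kappa$,
$$A_u\preceq(u-\kappa)^{-1}\mathbb I,\qquad \tfrac{d}{du}\mathbb EA_u=-\mathbb EA_u^2 .$$
These are the Brascamp–Lieb inequality and the usual differentiation formula. See [8, (10), (11)], applied to the log-concave posterior at $u=\kappa$.

**(F2)** There is a universal $C_0$ such that every log-concave density $e^{-V}$ on $\mathbb R^n$, with covariance $\Sigma$ and entropy $h$, satisfies
$$\tfrac12\ln\det(2\pi e\Sigma)-C_0n\le\inf V\le h.$$
This is the slicing theorem [8, (3), (6)] combined with $\inf V\le h\le\inf V+n$ [10].

**(F3)** Let $(A,B)$ have information density $i$. Draw $L$ independent codewords from $P_A$, and pass a uniformly chosen one through $P_{B|A}$. For every $\tau$, the expected total variation distance between the output law and $P_B$ is at most $\Pr(i>\tau)+\frac12\sqrt{e^\tau/L}$. This is the soft-covering lemma; see [11].

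### A. Lower bound for Theorem 1

Centering $X$ preserves its type and its MMSE and does not increase the power, so assume $\mathbb EX=0$. Put
$$\varepsilon=\sqrt N,\quad \rho=\mathbb E[Z|Y],\quad \sigma=\tfrac1n\|Z-\rho\|^2,\quad v=\tfrac1n\|X\|^2,\quad c=\tfrac1n\mathbb E\langle G,X\rangle .$$
Every decoder has $\gamma_{\mathsf s}\ge N\sigma$. Also $\mathbb E\langle\rho,Z\rangle=\|\rho\|^2=n(1-\sigma)$. The inequalities $1-2c+v\le p$ and $c^2\le v$ imply
$$c\ge1-\sqrt p,\qquad c^2\ge(1-p)v.\tag{5}$$

Let $e^{-V}$ be the density of $Y$. Then $\rho=\varepsilon\nabla V(Y)$ and $\nabla^2V(y)=N^{-1}\mathbb I-N^{-2}\operatorname{Cov}(X|Y=y)$. If $\kappa N\le\frac12$, (F1) gives $\nabla^2V\succeq-2\kappa\mathbb I$. Hence
$$V(Y')\ge V(Y)+\langle\nabla V(Y),Y'-Y\rangle-\kappa|Y'-Y|^2 .$$
Suppose $Y'$ has the law of $Y$ and is coupled with it in any way. Taking expectations and using $\mathbb E\langle\rho,Y\rangle=\varepsilon n$, we obtain
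$$\mathbb E\langle\rho,Y'\rangle\le\varepsilon n+\varepsilon\kappa\|Y-Y'\|^2.\tag{6}$$

Let $(Z',X')$ be a copy of $(G,X)$, and let $Z''$ be standard Gaussian, with $X$, $(Z',X')$ and $Z''$ independent. Realize the noise as $Z=aZ'+bZ''$, where $a,b\ge0$ and $a^2+b^2=1$. Set $Y'=X'+\varepsilon Z''$.

*Proof of the lower bound in (2).* The bound is negative unless $\varepsilon\le\frac12$ and $\kappa N\le\frac12$, so assume both. Take $a=1$. Since $c\ge0$, we have $\|Y-Y'\|^2\le n(2v+2\varepsilon^2)\le9n$. By (6),
$$n(1-\sigma)=\mathbb E\langle\rho,Z-X'\rangle+\mathbb E\langle\rho,Y'\rangle\le\tfrac n2(1-\sigma)+\tfrac n2p+\varepsilon n(1+9\kappa).$$
Thus $\sigma\ge1-p-2\varepsilon-18\kappa\varepsilon$.

*Proof of (3).* Now $\kappa=0$ and $a$ is arbitrary. The vector $Z''-bZ$ is independent of $(X,Z)$, so $\mathbb E\langle\rho,Z''\rangle=bn(1-\sigma)$.

The error $Z-\rho$ is a centered function of $(X,Z)$, and the maximal correlation of $Z$ and $Z'$ is $a$. Therefore $\|\mathbb E[Z-\rho\mid Z',X']\|\le a\sqrt{n\sigma}$. This gives $\mathbb E\langle\rho,X'\rangle\ge an(c-\sqrt{\sigma v})$, and (6) becomes
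$$a(c-\sqrt{\sigma v})+b\varepsilon(1-\sigma)\le\varepsilon .$$
Maximizing over $(a,b)$ yields $c\le\sqrt{\sigma v}+\varepsilon\sqrt{2\sigma}$. Divide by $c$ and use (5) and (1):
$$1\le\sqrt\sigma\left(\frac1{\sqrt{1-p}}+\frac{\sqrt2\,\varepsilon}{1-\sqrt p}\right)\le(1+\sqrt2)\sqrt{\frac{N\sigma}{S_{\mathsf c}}}.$$
Since $(1+\sqrt2)^2<6$, this proves (3). ∎

### B. Upper bound for Theorem 1

Deterministic time-sharing between linear policies produces a Gaussian internal state. This gives $S(P,0,\kappa)\le S_{\mathsf c}(P)$. The first case of (4) follows from (1) and (2).

For the second case, we place the state near a curve, as in Shannon–Kotel'nikov modulation. Fix a finite scalar quantizer $q$ with distortion below $p/2$ and a large length $n$. The vector $(q(G_2),\dots,q(G_n))$ takes values $w_j$ with probabilities $\pi_j>0$. Partition $[0,1]$ into intervals $I_j$ of lengths $\pi_j$. When $w_j$ occurs, draw the first coordinate $X_1$ uniformly from $I_j$. Then $X_1$ is uniform on $[0,1]$.

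Choose closed intervals $A_j$ in the interior of $I_j$, whose union $A$ has length at least $1-\eta$. Choose a smooth map $\Phi=(\Phi_2,\dots,\Phi_n)$ from $\mathbb R$ to the convex hull of the $w_j$, with bounded second derivative, equal to $w_j$ on a neighborhood of $A_j$. For $t\ge2$, set
$$X_t=\Phi_t(X_1)+\tau E_t,\qquad \tau=\kappa^{-1}\sum_{s=2}^n\sup|\Phi_s''|,$$
where the $E_t$ are independent with density $e^{-|x|}/2$.

On the convex set $\{0\le x_1\le1\}$, the negative log-density of $X$ is $\sum_t|x_t-\Phi_t(x_1)|/\tau$ plus a constant. Each term is a maximum of two smooth functions with Hessians at least $-(\sup|\Phi_t''|/\tau)\,\mathbb I$. Hence $X$ is $\kappa$-log-concave. The power is at most
$$2/n+\big(\sqrt{p/2}+O(\sqrt\eta)+\sqrt2\,\tau\big)^2,$$
which is below $p$ for large $n$ and small $\eta,\tau$.

At time 1 the decoder outputs $Y_1$. At time $t\ge2$ it outputs $\Phi_t(Y_1)$ if $Y_1\in A$, and $Y_t$ otherwise. The error at time $t\ge2$ is at most
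$$N\Pr(Y_1\notin A)+2\tau^2+O(e^{-c'/N})$$
for some $c'>0$. If $\kappa\sqrt N\to\infty$, then $\tau^2=o(N)$, so $\limsup\gamma_{\mathsf s}/N\le1/n+\eta$. Both terms can be made arbitrarily small. ∎

### C. Lower bounds for Theorems 2 and 3

**Lemma 2.** *For $\alpha\in(0,1)$ and $\kappa\ge0$, there is $N_0(\alpha,\kappa)>0$ with the following property. Let $X\in\mathbb R^n$ be $\kappa$-log-concave with finite second moment, and put $\ell=3+\kappa\|X\|^2/n$. There are a deterministic orthogonal projection $\Pi$ and a noisy observation $T$ of $X$ such that, for $N\le N_0$,*
$$I(X;T)\le\alpha\ell n,\qquad \|\Pi(X-T)\|^2\le\alpha^2n,\qquad \|\Pi^\perp\mathbb E[Z|Y]\|^2\le\alpha^4\ell n .$$

**Lemma 3.** *Let $G\sim\mathcal N(0,\mathbb I_n)$. Let the orthogonal projection $\Pi$ and the vector $\mu$ be functions of a random variable $K$. If $\|\Pi(G-\mu)\|^2\le np$ and $\theta=\frac1n\mathbb E\operatorname{Tr}\Pi\ge p$, then*
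$$I(G;K)\ge\tfrac n2d(\theta\|p).$$
*When $\theta<1$, equality forces $G$ given $K$ to be Gaussian with covariance $\frac p\theta\Pi+\frac{1-p}{1-\theta}\Pi^\perp$.*

Consider a design of type $(R,\kappa)$. We may generate $J$ from $X$ using independent randomness, and we reveal $J$ to the decoder. Fix a small $\alpha$ and let $N\le N_0(\alpha,\kappa)$. Apply Lemma 2 conditionally on $J$. The mean of $\ell$ is at most $\bar\ell=3+4\kappa$. With $K=(J,T)$ and $\rho=\mathbb E[Z|Y,J]$, we have
$$I(G;K)\le n(R+\alpha\bar\ell),\qquad \|\Pi(X-T)\|^2\le\alpha^2n,\qquad\|\Pi^\perp\rho\|^2\le\alpha^4\bar\ell n.\tag{7}$$

*1) Non-causal decoder.* We have
$$n\gamma_{\mathsf s}/N\ge n-\|\rho\|^2\ge n-\mathbb E\operatorname{Tr}\Pi-\alpha^4\bar\ell n .$$
Since $\|\Pi(G-T)\|\le\sqrt n(\sqrt p+\alpha)$, Lemma 3 gives
$$\gamma_{\mathsf s}/N\ge1-\Theta_{\mathsf{nc}}\big((\sqrt p+\alpha)^2,R+\alpha\bar\ell\big)-\alpha^4\bar\ell.\tag{8}$$

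*2) Causal decoder.* We first work conditionally on $J$. Let $M$ be the lower-triangular matrix with positive diagonal such that
$$M^{\mathsf T}M=\Pi+\alpha^2\Pi^\perp .$$
Its operator norm is at most 1, so $0<M_{tt}\le1$. If $u$ is supported on the first $t$ coordinates, the $t$-th coordinate of $M^{-\mathsf T}u$ is $u_t/M_{tt}$. Hence
$$|u|^2+\alpha^{-2}|\Pi^\perp u|^2\ge|M^{-\mathsf T}u|^2\ge u_t^2/M_{tt}^2\ge2u_t-M_{tt}^2.\tag{9}$$

Put $r_t=\mathbb E[Z_t|Y^t]$ and $k_t=\mathbb Er_t^2\le1$. The causal MMSE at time $t$ is $N(1-k_t)$. The $r_t$ are orthogonal, because $\mathbb E[r_t|Y^{t-1}]=0$.

The vector $u^{(t)}=\mathbb E[r_tZ]$ is supported on the first $t$ coordinates, and its $t$-th coordinate is $k_t$. Bessel's inequality gives $|u^{(t)}|^2\le k_t$. So (9) implies
$$M_{tt}^2\ge k_t-\alpha^{-2}|\Pi^\perp u^{(t)}|^2 .$$
We also have $u^{(t)}=\mathbb E[r_t\rho]$. Bessel's inequality for the family $(r_t)$ therefore gives $\sum_t|\Pi^\perp u^{(t)}|^2\le\|\Pi^\perp\rho\|^2$. Sum over $t$, average over $J$ and use (7):
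$$\frac1n\sum_t\mathbb EM_{tt}^2\ge1-\frac{\gamma_{\mathsf s}}N-\alpha^2\bar\ell.\tag{10}$$

Next, put $\mu=\Pi T$. Then
$$\|M(X-\mu)\|^2=\|\Pi(X-T)\|^2+\alpha^2\|\Pi^\perp X\|^2\le5\alpha^2n,$$
and consequently
$$\|M(G-\mu)\|\le\sqrt n(\sqrt p+3\alpha).\tag{11}$$
Since $M$ is triangular, $(M(G-\mu))_t=M_{tt}(G_t-w_t)$ for a function $w_t$ of $(K,G^{t-1})$. Using fresh randomness, define
$$W_t=\begin{cases}w_t&\text{with probability }M_{tt}^2,\\ *&\text{otherwise.}\end{cases}$$
The test channels $(G_t,W_t)$ have total coverage $\sum_t\mathbb EM_{tt}^2$ and total distortion $\|M(G-\mu)\|^2$. Because the $G_t$ are independent,
$$\sum_tI(G_t;W_t)\le\sum_tI(G_t;K,G^{t-1})=I(G;K).$$
Average these $n$ channels, and recall that mutual information is convex in the channel. From (7), (10) and (11) we get
$$\gamma_{\mathsf s}/N\ge1-\Theta\big((\sqrt p+3\alpha)^2,R+\alpha\bar\ell\big)-\alpha^2\bar\ell.\tag{12}$$

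Neither (8) nor (12) depends on $n$ or on the design. Let $N\to0$ and then $\alpha\to0$. The continuity in Lemma 1 gives both lower bounds. ∎

### D. Upper bounds for Theorems 2 and 3

The case $R=0$ follows from (1) and (2), so let $R>0$.

*1) A common construction.* Fix $\theta$ and $p'<p$. Suppose that, for all large $m$, we have an index $J$ uniform on $\{1,\dots,L\}$ with $L=\lfloor e^{mR}\rfloor$, a vector $\tilde G\in\mathbb R^m$ with finite fourth moment, projections $\Pi_j$, and vectors $w_j$ in their ranges. Assume that:

- (a) $\tilde G$ can be coupled with a standard Gaussian vector at mean-square distance $o(m)$;
- (b) $\|\Pi_J\tilde G-w_J\|^2\le m(p'+o(1))$ and $\mathbb E\operatorname{Tr}\Pi_J\ge m(\theta-o(1))$;
- (c) given $J=j$, the vector $\Pi_j^\perp\tilde G$ has a $\kappa$-log-concave density on the range of $\Pi_j^\perp$.

Use length $m+1$, and couple $\tilde G$ with the last $m$ states as in (a). With $(\xi_0,\xi)$ an independent standard Gaussian vector, set
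$$X=\big(J/L+N\xi_0,\ \ w_J+\Pi_J^\perp\tilde G+N\Pi_J\xi\big).$$
The encoder is the conditional law of $X$ given $G$. The design has type $(R,\kappa)$. Its power is below $p$ when $m$ is large and $N$ is small.

Fix such an $m$ and the associated objects, and let $N\to0$. The decoder recovers $J$ from the first output, with error probability exponentially small in $1/N$. It estimates the first coordinate by $J/L$. It estimates the others by $w_J$ plus the projection of the remaining outputs by $\Pi_J^\perp$. The total error is $N\,\mathbb E\operatorname{Tr}\Pi_J^\perp+o(N)$. Letting $m$ grow shows that the upper limit of the optimal cost divided by $N$ is at most $1-\theta$. If the $\Pi_j$ are coordinate projections, this decoder is causal.

*2) Causal decoder.*

**Lemma 4.** *Let $R>0$ and $p<\theta<\Theta(p,R)$. There is a test channel with coverage at least $\theta$, distortion below $p$ and $I(G;W)<R$, for which the law of $G$ given $W=*$ is $(1/p)$-log-concave whenever $\Pr(W=*)>0$. If $R\le R_1(p)$, this law can be taken log-concave.*

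Draw $L$ codewords of length $m$ with i.i.d. letters distributed as $W$. Generate $\tilde G$ from codeword $J$ through $P_{G|W}$, letter by letter. Let $\Pi_j$ select the non-erased positions of codeword $j$, and let $w_j$ list its values there. Condition (c) follows from Lemma 4.

By (F3) and the law of large numbers, some codebook satisfies (b), has $\mathbb E|\tilde G|^4=O(m^2)$, and makes $\tilde G$ standard Gaussian up to total variation $o(1)$. A maximal coupling and the Cauchy–Schwarz inequality give (a). Letting $\theta\uparrow\Theta(p,R)$ proves Theorem 2.

*3) Non-causal decoder.* Take $p<\theta<\Theta_{\mathsf{nc}}(p,R)$, and take $p'<p$ with $d(\theta\|p')<2R$. Draw the $\Pi_j$ independently and uniformly among projections of rank $\lfloor\theta m\rfloor$, and put $w_j=0$. Given $J=j$, let $\tilde G\sim\mathcal N(0,C_j)$, where
$$C_j=\frac{p'}\theta\Pi_j+\frac{1-p'}{1-\theta}\Pi_j^\perp .$$
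Conditions (b) and (c) hold with $\kappa=0$.

Given $\Pi_j$, the direction $u=\tilde G/|\tilde G|$ has density $(\det C_j)^{-1/2}(u^{\mathsf T}C_j^{-1}u)^{-m/2}$ relative to the uniform law on the sphere. Averaged over $\Pi_j$, it is uniform. Since $u^{\mathsf T}C_j^{-1}u\to1$ in probability, the information density divided by $m$ tends to $\frac12d(\theta\|p')<R$.

By (F3), some codebook makes $u$ uniform up to total variation $o(1)$. The norms of $\tilde G$ and of a standard Gaussian vector are both $\sqrt m+O(1)$ in $L^2$. Coupling the directions therefore gives (a). Letting $\theta\uparrow\Theta_{\mathsf{nc}}(p,R)$ proves Theorem 3. ∎

### E. Proof of Lemma 2

Let $f$ be the density of $X$, and put $v=\|X\|^2/n$. Let $X'$ be an independent vector with log-concave density
$$e^{-V(x)}=f(x)e^{-\kappa|x|^2/2}/z .$$
Write $\Sigma$ for its covariance and $V_*=\inf V$. Since $z\le1$, we have $D(f\|e^{-V})\le\kappa nv/2$. Hence
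$$h(X)=\mathbb EV(X)-D(f\|e^{-V})\ge V_*-\kappa nv/2.\tag{13}$$

Convexity gives $\int e^{-(V+V_*)/2}\le2^n$. The Donsker–Varadhan inequality applied to $(V-V_*)/2$ then yields
$$\mathbb EV(X)\le V_*+n(\kappa v+2\ln2)\le h(X')+n(\kappa v+2).$$
We now use the convexity argument of Cover and Zhang [12]. For $t\ge1$,
$$h\Big(\frac{X+tX'}{1+t}\Big)\le\mathbb EV\Big(\frac{X+tX'}{1+t}\Big)\le h(X')+\frac{n(\kappa v+2)}{1+t}.$$
Subtracting $h(tX')$ from $h(X+tX')$ gives
$$I(X;X+tX')\le n\ln(1+1/t)+\frac{n(\kappa v+2)}{1+t}\le\frac{\ell n}t.\tag{14}$$

Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalues at most $s_0=\alpha^4$. Set $T=X+(X'-\mathbb EX')/\alpha$. The first two assertions of the lemma follow.

For the third, put
$$\tilde Y_s=X+\sqrt s\,\Pi^\perp Z,\qquad b(s)=\big\|\mathbb E[\Pi^\perp Z\mid\tilde Y_s]\big\|^2 .$$
The output $Y$ is $\tilde Y_N$ plus independent noise, so it suffices to bound $b(N)$. Use (14) with $t=1$, together with $\Sigma+s_0\Pi^\perp\preceq2\Sigma$:
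$$h(\tilde Y_{s_0})\le h(\tilde Y_{s_0}+X')\le I(X;X+X')+h(X'+\sqrt{s_0}\,\Pi^\perp Z)\le\ell n+\tfrac12\ln\det(4\pi e\Sigma).$$
By (13) and (F2), $h(\tilde Y_{s_0})-h(X)\le C_1\ell n$ for a universal $C_1$. De Bruijn's identity, applied conditionally on $\Pi X$, gives
$$\int_N^{s_0}\frac{b(s)}{2s}\,ds=h(\tilde Y_{s_0})-h(\tilde Y_N)\le C_1\ell n\qquad(N\le s_0).\tag{15}$$

Given $\Pi X$, the vector $\Pi^\perp X$ is $\kappa$-log-concave in dimension $k=\operatorname{Tr}\Pi^\perp$. Let $A_u$ be its posterior covariance given $\tilde Y_{1/u}$, so that $k-b(1/u)=u\,\mathbb E\operatorname{Tr}A_u$. By (F1), the function $(u-\kappa)\mathbb E\operatorname{Tr}A_u$ is nondecreasing for $u>\kappa$. Equivalently, $(1-\kappa s)(k-b(s))$ is nonincreasing while $\kappa s<1$. Therefore
$$b(N)\le b(s)+\kappa sn\qquad(N\le s,\ \kappa s<1).$$

Suppose $\sqrt N\le s_0$ and $\kappa\sqrt N<1$. Average the last inequality over $s\in[N,\sqrt N]$ against $ds/(2s)$, and use (15):
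$$b(N)\le\frac{4C_1\ell n}{\ln(1/N)}+\kappa\sqrt N\,n .$$
This is at most $\alpha^4\ell n$ once $N$ is below a threshold that depends only on $\alpha$ and $\kappa$. ∎

### F. Proof of Lemma 3

For $\theta=1$, the claim is the Gaussian rate-distortion bound. Let $\theta<1$, and put $a=p/\theta\le1$ and $b=(1-p)/(1-\theta)\ge1$. We may replace $\mu$ by $\mathbb E[G|K]$. Then $e_1=\|\Pi(G-\mu)\|^2$ and $e_2=\|\Pi^\perp(G-\mu)\|^2$ satisfy $e_1\le np$ and $e_1+e_2\le n$. It follows that $e_1/a+e_2/b\le n$. With $q_K=\mathcal N(\mu,a\Pi+b\Pi^\perp)$,
$$I(G;K)=\mathbb ED(P_{G|K}\|q_K)+\tfrac n2d(\theta\|p)+\tfrac12\big(n-e_1/a-e_2/b\big).$$
Both assertions follow. ∎

### G. Proof of Lemma 1

Treat $*$ as an isolated point. Test channels of bounded distortion form a tight family. Under weak convergence, coverage is continuous, while distortion and mutual information are lower semicontinuous. The maximum is therefore attained. Mixing test channels shows that $\Theta$ is concave in $(p,R)$.

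Taking $W=0$ with probability $p$, independently of $G$, and erasing otherwise gives $\Theta\ge p$. Lemma 3 with $n=1$, $K=W$ and $\Pi=\mathbf 1\{W\ne*\}$ gives $\Theta\le\Theta_{\mathsf{nc}}$. The function $\Theta_{\mathsf{nc}}$ is continuous and equals $p$ at $R=0$. These two bounds and concavity give the continuity of $\Theta$. The Gaussian test channel gives $\Theta=1$ for $R\ge\frac12\ln\frac1p$.

At an intermediate rate, $\Theta=\Theta_{\mathsf{nc}}$ would force equality in Lemma 3. Then $G$ would be Gaussian with variance greater than 1 on the event $\{W=*\}$, which has positive probability. This contradicts the tails of $\mathcal N(0,1)$.

Finally, choose a bounded function $\psi$ with $\mathbb E\psi(G)=0$, $\mathbb E\psi(G)^2=1$ and $c=-\mathbb E[G^2\psi(G)]$ close to $\sqrt2$. Truncations of $(1-G^2)/\sqrt2$, recentered and rescaled, provide such functions. For small $s>0$, take $W\in\{0,*\}$ with $\Pr(W=0|G)=\theta+s\psi(G)$. This channel satisfies
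$$\text{coverage}=\theta,\qquad\text{distortion}=\theta-cs,\qquad I(G;W)=\frac{(1+o(1))\,s^2}{2\theta(1-\theta)},\tag{16}$$
uniformly for $\theta$ near $p$. Letting $c\uparrow\sqrt2$ gives the lower half of the expansion at $R=0$, and (16) also shows $\Theta>p$ for $R>0$. The upper half follows from $\Theta\le\Theta_{\mathsf{nc}}$ and the Taylor expansion of $d$. ∎

### H. Proof of Lemma 4

Let $\mathsf R(\theta,p)$ be the least mutual information of a test channel with coverage at least $\theta$ and distortion at most $p$. This function is convex, and the minimum is attained as in Sec. V-G. Mixing a maximizer for $\Theta(p,R)$ with the channel that always erases shows that $\mathsf R(\theta,p')<R$ for all $p'<p$ close to $p$.

Let $(\beta,-\lambda)$ be a subgradient of $\mathsf R$ at $(\theta,p')$, with $\beta,\lambda\ge0$. An optimal channel at this point minimizes
$$I(G;W)+\lambda\cdot\text{distortion}-\beta\cdot\text{coverage}.$$
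Let $q$ be its output law. The Gibbs variational principle, as used in rate-distortion theory [13], gives
$$\Pr(W=*\mid G=x)=\frac{q(*)}{\Lambda(x)},\qquad\Lambda(x)=q(*)+e^\beta\int_{\mathbb R}e^{-\lambda(x-w)^2}q(dw).$$
The function $e^{\lambda x^2}\Lambda(x)$ is a mixture of log-convex functions, so it is log-convex. The density of $G$ given $*$ is proportional to $e^{-x^2/2}/\Lambda(x)$. It is therefore $\max(2\lambda-1,0)$-log-concave.

It remains to bound $\lambda$. For $0<h<p'$, convexity gives
$$\lambda h\le\mathsf R(\theta,p'-h)-\mathsf R(\theta,p').\tag{17}$$
On $\{W\ne*\}$, replace $W$ by $W+\delta(G-W)+\sqrt{\delta(1-\delta)}\,\varsigma\xi$. Here $\delta=h/p'$, $\varsigma^2=\mathbb E[(G-W)^2\mid W\ne*]$, and $\xi$ is an independent standard Gaussian variable. This multiplies the distortion by $1-\delta$ and adds at most $\frac12\ln\frac1{1-\delta}$ to the mutual information. Letting $h\to0$ in (17) gives $2\lambda\le1/p'$. Thus $2\lambda-1\le1/p$ for $p'$ close to $p$.

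For small $R$, take $h=\theta-p'$ in (17). By (16), $\mathsf R(\theta,p'-h)\le C(p)h^2$, so $\lambda\le C(p)h$. We may choose $p'$ so that $h\le2(\Theta(p,R)-p)$, and this tends to zero with $R$. Hence $\lambda\le\frac12$ whenever $R$ is at most a positive threshold $R_1(p)$. The conditional law is then log-concave. ∎
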